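# Persistent heterogeneity in two-phase sampling experiments for self-selected samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonignorable self-selection can be corrected by contacting the respondents again and assuming that the two logistic response probabilities share their slopes. In this paper, we ask what this experiment identifies when each person also has a persistent willingness to respond, with an unknown distribution. Suppose that the second-phase response probability is exactly logistic, so that the usual model fits perfectly. We prove that, apart from at most one model with equal intercepts in the two phases, the true slope is a positive *integer* multiple of the fitted slope, and that every multiple is possible. The identified set for the population mean is therefore an explicit sequence, whose first term is the usual answer. Among bounded distributions of willingness, only the degenerate ones behave in this way. For any other, the identified set generically has at most two points. We also obtain sharp bounds that remain valid under approximate fit, estimate them by calibration, and show how one auxiliary total determines the integer.

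## 1. Introduction

People who agree to take a survey often differ from those who refuse on the very items being measured. Demographic weighting cannot remove the resulting bias, and further information on the response mechanism is needed. Repeated contact is a convenient source of such information. However, the people reached at a later contact have already been filtered by the earlier one.

Several methods use repeated contacts to estimate a nonignorable propensity score. Alho (1990) considered callbacks to nonrespondents under logistic models with common slopes. Kim and Im (2014) estimated this model by calibration. Miao, Li and Sun (2021) obtained nonparametric identification from equality of the odds ratios in two calls. Chen and Kim (2014) proposed instead to contact the *respondents* again. They estimate the slopes from the second phase and recover the first-phase intercept from the population size. Each of these methods equates odds ratios across groups that have been filtered differently. Li et al. (2025) point out that latent heterogeneity can destroy this equality, and recommend sensitivity analysis. Chen and Kim (2014, Section 7) suggest, on the basis of simulations, that their method is robust to persistent heterogeneity.

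Related questions have been studied outside survey sampling. Elbers and Ridder (1982) identified the mixed proportional hazards model when the frailty has a finite mean. Ridder (1990) showed that, without such a condition, the slopes can be rescaled over a continuum. Wang and Louis (2003) found random intercepts that preserve the logistic form of a marginal probability, again with a continuum of scale factors. Cameron and Heckman (1998) analyzed dynamic selection in sequences of binary transitions. In those problems, the first transition probability is observed as a function of the regressors. In a self-selected sample, it is the unknown of interest.

The following example, a special case of Theorem 2, motivates our study. Suppose that a person answers each contact with probability $\operatorname{expit}(2y+U)$, where $\operatorname{expit}(U)$ has the Beta$(1/2,3/2)$ distribution. Among respondents, the probability of responding again is exactly $\operatorname{expit}(y)$, so no check of the second-phase model reveals a problem. Yet the first-phase probability is $\operatorname{expit}(y)^2$.

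We ask which forms of heterogeneity are invisible in this sense, and how far they can move the mean. To our knowledge, this question has not been considered before. Section 3 gives the complete list, in which the continuum of scale factors is replaced by the integers. Section 4 shows how to choose among them, and Section 5 gives a numerical example. Longer proofs are in the appendices.

## 2. Basic setup

Let $v=(x',y)'$ have population distribution $P$, where $x$ is a vector of auxiliary variables, possibly absent. The parameter of interest is $\theta=E(y)$. The study variable $y$ is the same in both phases; Remark 3.1 allows it to be measured with error. We assume throughout:

**(C1)** The support of $P$ is $K=\mathcal X\times I$, where $\mathcal X$ is compact and not contained in a hyperplane, and $I$ is a nondegenerate compact interval.

Let $U$ be a real random variable, independent of $v$, with an arbitrary distribution $F$. Given $(v,U)$, the response indicators $\delta_1$ and $\delta_2$ are independent, with probabilities
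$$
p_1=\operatorname{expit}(\beta'v+U-\log\lambda),\qquad p_2=\operatorname{expit}(\beta'v+U). \tag{2.1}
$$
Here $\lambda>0$, and the coefficient $\beta_y$ of $y$ is nonzero. The second-phase intercept is absorbed in $U$, so $\log\lambda$ is the difference between the two intercepts. Constant $U$ gives the model of Chen and Kim (2014). We call $(\beta,\lambda,F)$ a *mechanism*, and a mechanism together with $P$ a *model*.

We observe $\delta_1$ and, when $\delta_1=1$, also $(v,\delta_2)$. The observed law thus consists of the response rate $\rho\in(0,1)$, the distribution $Q$ of $v$ among respondents, and the curve $r(v)=\operatorname{pr}(\delta_2=1\mid v,\delta_1=1)$. A model is *compatible* if it generates the observed law.

Write $t=e^{\beta'v}$ and $V=e^{-U}$, so that $p_1=t/(t+\lambda V)$ and $p_2=t/(t+V)$. Averaging over $U$, define
$$
G(t)=E(p_1),\qquad S(t)=E(p_1p_2),\qquad R(t)=S(t)/G(t).
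$$
Then $G$ is the first-phase propensity score and $r(v)=R(t)$. Both $G$ and $S$ are holomorphic on $\mathbb C\setminus(-\infty,0]$. On the positive axis, $0<R<1$, $R(\infty)=G(\infty)=1$ and $G(0+)=0$. In particular, $r$ depends on $y$, so a mechanism with $\beta_y=0$ could never be compatible.

By Bayes' rule, a mechanism belongs to a compatible model if and only if it reproduces $r$ and
$$
E_Q\{1/G(t)\}=1/\rho. \tag{2.2}
$$
The population distribution is then $P(dv)=\rho\,Q(dv)/G(t)$.

We use the identity $p_2(1-p_1)=\lambda p_1(1-p_2)$, familiar from the model of Rasch (1960). Taking expectations gives
$$
G(\lambda t)=G(t)\,[1+(\lambda-1)\{1-R(t)\}]. \tag{2.3}
$$
When $\lambda=1$, we use instead $t\,\partial p_1/\partial t=p_1(1-p_1)$, which gives
$$
tG'(t)=G(t)\{1-R(t)\}. \tag{2.4}
$$
Because $G(\infty)=1$, these equations determine $G$ from $R$ and $\lambda$. They then determine $F$, since $G(\lambda t)/t=E\{(t+V)^{-1}\}$ is the Stieltjes transform of the law of $V$.

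## 3. Main results

We first show that, for any observed law, the only possible ambiguity is the scale of $\beta$. The next two results are proved in Appendix A.

**Lemma 1.** *If two mechanisms have the same curve $r$, then $\tilde\beta=m\beta$ and $\tilde R(t^m)=R(t)$ for some $m\ne0$ and all $t>0$. If $1-R(t)=O(1/t)$ as $t\to\infty$, then $m>0$.*

**Theorem 1.** *(a) For each $\beta$, at most one model is compatible. (b) At most one compatible model satisfies $E(e^{-U})<\infty$.*

Part (b) is the counterpart of the Elbers–Ridder theorem for this design. Theorem 4 will show that its moment condition gives no protection in finite samples.

We now ask which factors $m$ can occur. Fix a reference mechanism $(\beta_0,\lambda_0,F_0)$ with bounded $U$. Put $\tau=e^{\beta_0'v}$ and $d(\tau)=1-R_0(\tau)$. Then $d(\tau)=O(1/\tau)$ at infinity and $d(\tau)=1+O(\tau)$ at zero.

By Lemma 1, any mechanism with the same curve has the form $(m\beta_0,\lambda,F)$ with $m>0$. Suppose that $\lambda\neq1$, and set
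$$
q=\lambda^{1/m},\qquad A(\tau)=1+(\lambda-1)d(\tau),\qquad g(\tau)=G(\tau^m),\qquad \kappa(\tau)=g(\tau)/\tau^m .
$$
Equation (2.3) becomes
$$
g(q\tau)=A(\tau)g(\tau),\qquad \kappa(q\tau)=\{A(\tau)/\lambda\}\kappa(\tau). \tag{3.1}
$$
We know that $g(\infty)=1$. Also, $\kappa(\tau)=E\{(\tau^m+\lambda V)^{-1}\}$ is decreasing, so it has a limit $L\in(0,\infty]$ at zero. Thus (3.1) can be solved from either end.

Let $p=\max(q,1/q)$. Iteration gives
$$
\begin{aligned}
q>1:&\qquad \frac1{g(\tau)}=\prod_{k\ge0}A(p^k\tau),&\quad \kappa(\tau)&=L\prod_{k\ge1}\frac{A(p^{-k}\tau)}{\lambda};\\
q<1:&\qquad g(\tau)=\prod_{k\ge1}A(p^k\tau),&\quad L&=\kappa(\tau)\prod_{k\ge0}\frac{A(p^{-k}\tau)}{\lambda}.
\end{aligned}
$$
The factors are positive and approach one geometrically. Hence the products converge to positive limits and $L<\infty$. In both cases, with $\mu=\log\lambda/\log p=\pm m$, there is a constant $C>0$ such that
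$$
\Pi(\tau;\lambda,p):=\prod_{k\ge0}A(p^k\tau)\prod_{k\ge1}\frac{A(p^{-k}\tau)}{\lambda}=C\tau^{-\mu},\qquad \tau>0. \tag{3.2}
$$
Comparing the solutions at zero and infinity is a classical device for $q$-difference equations [Birkhoff (1913)].

Now suppose that the second-phase model of Chen and Kim (2014) fits exactly:
$$
r(v)=\frac1{1+w},\qquad w=\exp(-\phi_0-\phi'v),\qquad \phi_y\ne0. \tag{3.3}
$$
Call $(m,q)$ *admissible* if either $m$ is a positive integer and $q>0$, or $m\ge1$ is real and $q=1$. For such pairs, define
$$
W_{m,q}(w)=\prod_{k=1}^m(1+q^kw),\qquad W_{m,1}(w)=(1+w)^m. \tag{3.4}
$$

**Theorem 2.** *The mechanisms that reproduce (3.3) are in one-to-one correspondence with the admissible pairs. The mechanism for $(m,q)$ has*
$$
\beta=m\phi,\qquad \lambda=q^m,\qquad \operatorname{pr}(\delta_1=1\mid v)=1/W_{m,q}(w).
$$
*For $m=1$, $U=\phi_0$. For $m>1$, $U-m\phi_0$ has the density*
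$$
u\mapsto\frac1\pi\operatorname{Im}\frac{1}{W_{m,q}\{q^{-1}e^{(u-i\pi)/m}\}}. \tag{3.5}
$$

*Proof of necessity.* Take the reference mechanism with $\beta_0=\phi$ and $U=\phi_0$. With $b=e^{-\phi_0}$, we have $w=b/\tau$ and $d(\tau)=b/(\tau+b)$.

Let $\lambda\ne1$. Since $A$ is rational, $\Pi$ is meromorphic in $\tau$ on $\mathbb C\setminus\{0\}$. A power $\tau^{-\mu}$ has a single-valued continuation to the punctured plane only if $\mu$ is an integer. So (3.2) forces $m$ to be an integer. Moreover,
$$
A(\tau)=\frac{1+\lambda w}{1+w}=\frac{W_{m,q}(w)}{W_{m,q}(w/q)}. \tag{3.6}
$$
By (3.1), $g(\tau)W_{m,q}(b/\tau)$ is invariant under $\tau\mapsto q\tau$. It tends to one at infinity, and so equals one.

If $\lambda=1$, integrating (2.4) gives $G(t)=(1+bt^{-1/m})^{-m}$. For $m<1$, this function is unbounded as $t$ approaches $b^me^{i\pi m}$ from the sector $|\arg t|<\pi m$. But $G$ is holomorphic at that point. Hence $m\ge1$.

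*Proof of sufficiency.* The case $m=1$ is immediate. For $m>1$, use principal branches to define
$$
f(t)=\prod_{k=0}^{m-1}(t^{1/m}+bq^k)^{-1},
$$
or $f(t)=(t^{1/m}+b)^{-m}$ when $q=1$. This function is holomorphic off $(-\infty,0]$, continuous up to each side of the cut, bounded near zero, and asymptotic to $1/t$ at infinity. Cauchy's formula on a keyhole contour gives the Stieltjes representation
$$
f(t)=\int_0^\infty\frac{\sigma(s)}{t+s}\,ds,\qquad \sigma(s)=-\frac1\pi\operatorname{Im}f(-s+i0).
$$
On the upper side of the cut, each $t^{1/m}+bq^k$ has argument in $(0,\pi/m)$. Therefore $\arg f\in(-\pi,0)$ and $\sigma>0$. Since $tf(t)\to1$, monotone convergence shows that $\sigma$ is a probability density.

Let $V$ have density $\sigma$. Then $G(t)=(t/\lambda)f(t/\lambda)=1/W_{m,q}(w)$, where $w=bt^{-1/m}$. Equations (2.3) and (3.6), or (2.4) when $q=1$, give $R=1/(1+w)$. A change of variables gives (3.5), and uniqueness of $F$ was noted in Section 2. ∎

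The density (3.5) has exponential tails, so $U$ has moments of all orders. However, $E(e^{-U})=\infty$, as Theorem 1 requires. The pair $(2,1)$ gives the example in Section 1.

It remains to impose the response rate. For an integer $m$, $E_Q(W_{m,q})$ increases continuously from $1$ to $\infty$ with $q$. Let $q_m$ be the unique root of $E_Q(W_{m,q})=1/\rho$, and let $m_*$ be the unique root of $E_Q\{(1+w)^m\}=1/\rho$. Let $\mathbb M$ consist of the positive integers, together with $m_*$ if $m_*\geq1$, and put $q_{m_*}=1$. Define
$$
\theta(m)=\rho\,E_Q\{y\,W_{m,q_m}(w)\},\qquad \theta(0)=E_Q(y).
$$
Thus $\theta(0)$ is the respondent mean, and $\theta(1)$ is the limit of the Chen–Kim estimator. Define $q_\infty\in(0,1)$ and $\theta(\infty)$ in the same way from Euler's product $W_{\infty,q}(w)=\prod_{k\ge1}(1+q^kw)$.

To order these values, we use the following condition.

**(C2)** $E_Q(y\mid w)$ is nonincreasing in $w$ and not almost surely constant.

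It holds automatically when $x$ is absent and $\phi_y>0$. If the regression is nondecreasing instead, replace $y$ by $-y$.

**Corollary 1.** *Under (3.3), the identified set for $\theta$ is exactly $\{\theta(m):m\in\mathbb M\}$, and $\theta(m)\to\theta(\infty)$ as $m\to\infty$. Under (C2), $\theta(m)$ is strictly decreasing on $\mathbb M$, and*
$$
\theta(0)>\theta(1)>\theta(2)>\cdots>\theta(\infty).
$$

The description of the set follows from Theorem 2 and (2.2). The rest is proved in Appendix C. So under exact fit and (C2), the usual adjustment moves in the right direction, and it is the smallest correction compatible with the data.

One might expect similar ambiguity whatever the true distribution of $U$. The next result, proved in Appendix B, shows that it is special to the homogeneous case. The competing mechanisms are not subject to any moment condition.

**Theorem 3.** *Let the true mechanism have bounded, nondegenerate $U$. Then at most countably many mechanisms with $\lambda\ne1$ reproduce its curve $r$. Moreover, there is a countable family of nonzero real-analytic functions $g_j$, depending only on the true mechanism, with the following property. If*
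$$
\int g_j(\beta_0'v)\,dP\ne0\quad\text{for all }j, \tag{3.7}
$$
*then the true model is the only compatible model, apart from at most one with $\lambda=1$.*

Condition (3.7) is generic. By analyticity, there is a point $v_0\in K$ at which none of the functions vanishes. Mixing any $P$ with a point mass of weight $\varepsilon$ at $v_0$ gives (3.7) for all but countably many $\varepsilon$. In contrast, the sequence of models in Corollary 1 is present for every $P$.

Exact fit cannot be verified from a sample, so we next allow approximate fit. Fix an observed law $\mathcal L$ satisfying (3.3) and (C2). For a positive integer $M$, let $\mathcal M_M$ be the class of models on $K$ with $\|\beta\|\le M\|\phi\|$. No restriction is placed on $\lambda$ or $F$.

**Theorem 4.** *(a) If the observed laws of a sequence of models in $\mathcal M_M$ converge weakly to $\mathcal L$, then every limit point of their means lies in $[\theta(M),\theta(0)]$.*

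*(b) Every point of $[\theta(M),\theta(0))$ is the common mean of a sequence of models in $\mathcal M_M$, each with bounded $U$, whose observed laws converge to $\mathcal L$ in total variation.*

The proof is in Appendix D. The gaps between the values $\theta(m)$ are filled by populations containing a group that almost never responds. In such populations the usual adjustment can also overcorrect.

Part (b) limits inference, by the argument of Bahadur and Savage (1956). Take any sample size and any confidence set with coverage at least $1-\alpha$ over the models in $\mathcal M_M$ with bounded $U$. Under $\mathcal L$, it must contain each point of $[\theta(M),\theta(0))$ with probability at least $1-\alpha$.

The endpoints are easy to estimate from $n$ independent draws from $\mathcal L$. Let $h=(1,v')'$. First obtain $\hat w_i$ from the calibration equation of Chen and Kim (2014),
$$
\sum_i\delta_{1i}\{\delta_{2i}(1+w_i)-1\}h_i=0 .
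$$
Then, for an integer $m$, solve $\sum_i\delta_{1i}W_{m,\hat q}(\hat w_i)=n$ and set
$$
\hat\theta(m)=n^{-1}\sum_i\delta_{1i}W_{m,\hat q}(\hat w_i)\,y_i .
$$
The first equation is the stationarity condition of a convex function, and the second is monotone in $q$. All variables are bounded and the population Jacobian is nonsingular. Standard linearization therefore shows that $\sqrt n\{\hat\theta(m)-\theta(m)\}$ is asymptotically normal, with influence function
$$
\delta_1W(y-B)+B-\theta(m)-H'J^{-1}h\,\delta_1\{\delta_2(1+w)-1\}.
$$
Here $W=W_{m,q_m}(w)$ and
$$
B=\frac{E_Q(y\,\partial_qW)}{E_Q(\partial_qW)},\qquad H=E\{\delta_1(y-B)\,w\,\partial_wW\,h\},\qquad J=E(\delta_1\delta_2\,w\,hh').
$$
Widening $[\hat\theta(M),\hat\theta(0)]$ by $z_{1-\alpha/2}$ standard errors at each end gives asymptotic coverage of at least $1-\alpha$ for the whole interval under $\mathcal L$. Here $\hat\theta(0)$ is the respondent sample mean.

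**Remark 3.1.** Chen and Kim (2014, Remark 3.2) let response depend on a stable latent variable $z$, measured by $y_k=z+u_k$ with independent normal errors. Among those who respond twice, $\operatorname{var}(u_k)=\operatorname{var}(y_k)-\operatorname{cov}(y_1,y_2)$. Deconvolution then identifies the law of $(x,z,\delta_2)$ given $\delta_1=1$. Conversely, this law, $\rho$ and the error variances determine the observed law. Theorems 1–3 and Corollary 1 therefore apply with $z$ in place of $y$.

**Remark 3.2.** The sufficiency part of Theorem 2 does not use (C1). For a categorical study variable, all the values $\theta(m)$ remain compatible, although other values may be compatible too.

## 4. Use of auxiliary information

We now suppose that the population mean of a bounded function $a(x)$ is known. Chen and Kim (2014) use such information to reduce variance. Here it can also identify the model.

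**Theorem 5.** *Assume (3.3), and let $E_Q\{a(x)\mid w\}$ be monotone and not almost surely constant. Then at most one compatible model reproduces $E\{a(x)\}$.*

*Proof.* The compatible model indexed by $m$ gives $E\{a(x)\}=\rho E_Q\{a(x)W_{m,q_m}\}$. By Lemma 2 in Appendix C, this is strictly monotone in $m\in\mathbb M$. ∎

Suppose that the true multiple is an integer at most $M$. Choose the $m\le M$ whose weighted mean of $a(x)$ is closest to the known mean. The finitely many candidates have distinct limits, so this choice is correct with probability tending to one. The limit distribution in Section 3 then applies, pointwise in the model.

A third contact, made with those who responded twice, gives another check. Let it succeed with probability $p_3=t/(t+\lambda_3V)$, independently given $(v,U)$, with $\lambda_3>0$ unknown. *Under (3.3), the third-phase curve is logistic if and only if $m=1$.*

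The case $m=1$ is clear. For $m>1$, the density of $V$ satisfies $\sigma(s)\sim cs^{1/m}$ at zero and $\sigma(s)\le c's^{1/m}$ everywhere, with $c,c'>0$. Substituting $s=tu$, dominated convergence gives, as $t\to0$,
$$
\frac{E(p_1p_2p_3)}{E(p_1p_2)}\to
\frac{\int_0^\infty u^{1/m}\{(1+\lambda u)(1+u)(1+\lambda_3u)\}^{-1}du}{\int_0^\infty u^{1/m}\{(1+\lambda u)(1+u)\}^{-1}du}\in(0,1).
$$
The left side is analytic in $t$ and tends to one at infinity. No logistic function of $\log t$ has these two limits, so the curve is not logistic on any interval.

## 5. Numerical study

We chose response rates close to those of the 2012 Iowa Caucus Survey analyzed by Chen and Kim (2014), which were 15.8% and 74.9%. Let $\rho=0.16$, let $y$ be uniform on $[0,1]$ among respondents, and let $w=(2/3)4^{-y}$. The second-phase response rate is then 74.3%, and $\theta(0)=0.5$.

Table 1 gives population values. They are obtained by expanding (3.4) and using
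$$
E_Q(w^k)=\frac{(2/3)^k(1-4^{-k})}{k\log4},\qquad \frac{E_Q(yw^k)}{E_Q(w^k)}=\frac1{k\log4}-\frac1{4^k-1}.
$$

**Table 1.** *Models with the same observed law, and their limit*

| $m$ | $q_m$ | $\lambda$ | True mean $\theta(m)$ | Bias $\theta(1)-\theta(m)$ | Selection bias removed by $\theta(1)$ |
|---|---|---|---|---|---|
| 1 | 14.56 | 14.56 | 0.406 | 0 | 100% |
| 2 | 2.45 | 5.99 | 0.373 | 0.033 | 74% |
| 3 | 1.46 | 3.11 | 0.356 | 0.050 | 65% |
| 4 | 1.17 | 1.86 | 0.346 | 0.060 | 61% |
| 5 | 1.04 | 1.22 | 0.340 | 0.066 | 59% |
| $\infty$ | 0.83 | 0 | 0.327 | 0.079 | 54% |

The homogeneous model explains the rise in the response rate by a nearly fifteenfold increase in every person's odds of responding. The model with $m=5$ explains the same data almost entirely by the selection of willing people. Since $5<m_*<6$, the assumption $\lambda\ge1$ leaves exactly six compatible models. Among these, the more alike the two contacts are, the larger the bias of the usual adjustment.

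## 6. Concluding remarks

A perfect logistic fit in the second phase does not show that persistent heterogeneity is absent or harmless. It leaves a sequence of explanations indexed by an integer, and among bounded heterogeneity distributions only the degenerate ones generically leave infinitely many. The product weights (3.4) turn this into a sensitivity analysis that needs one scalar equation for each value of $m$.

The results have limits. We assume that $U$ is independent of $v$ and that the variable driving response is stable between the phases. Theorem 3 does not cover unbounded true distributions such as the normal. Theorem 4(a) uses the bound on the slope, and we make no claim of uniform validity without it. Extension to a study variable that truly changes between contacts remains open.

## Appendix A: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* By analyticity, $\tilde R(e^{\tilde\beta'v})=R(e^{\beta'v})$ for all $x\in\mathcal X$ and all real $y$. Put $m=\tilde\beta_y/\beta_y$. Then $\ell(x)=\beta'v-\tilde\beta'v/m$ is linear in $x$, and
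$$
\tilde R(t^m)=R(e^{\ell(x)}t),\qquad t>0,\ x\in\mathcal X.
$$
If $\ell$ took two values on $\mathcal X$, then $R$ would be invariant under a nontrivial dilation. This is impossible because $R<1=R(\infty)$. So $\ell$ is constant on $\mathcal X$, and it vanishes by (C1).

Suppose that $1-R(t)=O(1/t)$ and $m<0$. Then $1-\tilde R(t)=O(t^{1/|m|})$ at zero. Iterating (2.3) toward zero, or integrating (2.4), gives $\tilde G(0+)>0$, a contradiction. ∎

*Proof of Theorem 1(a).* Two compatible mechanisms with the same $\beta$ have the same $R$. Label them so that $\lambda\le\tilde\lambda$, and put
$$
j(t)=t/G(\lambda t)=1/E\{(t+V)^{-1}\}.
$$
The Cauchy–Schwarz inequality $[E\{(t+V)^{-2}\}]^2\le E\{(t+V)^{-1}\}E\{(t+V)^{-3}\}$ shows that $j$ is concave. Hence the normalized chord slope
$$
C_j(t,s)=\frac{j(st)-j(t)}{(s-1)j(t)},\qquad C_j(t,1)=\frac{tj'(t)}{j(t)},
$$
is nonincreasing in $s$. Equations (2.3) and (2.4) say that $C_j(t,1/\lambda)=R(t)$. With $s=1/\tilde\lambda$, we obtain
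$$
C_j(t,s)\ge R(t)=C_{\tilde j}(t,s).
$$

Let $\psi=\tilde j/j$. The last inequality gives $\psi(t)\ge\psi(st)$ if $s>1$, $\psi(st)\ge\psi(t)$ if $s<1$, and $\psi'\le0$ if $s=1$. Since $\psi(\infty)=1$, each case yields $\psi\ge1$. By (2.3),
$$
G(t)=\frac{t}{j(t)[1+(\lambda-1)\{1-R(t)\}]}.
$$
Thus $\lambda<\tilde\lambda$ implies $\tilde G<G$ everywhere, which contradicts (2.2). So $\lambda=\tilde\lambda$, and the two models coincide by Section 2. ∎

*Proof of Theorem 1(b).* By monotone convergence,
$$
t\{1-R(t)\}=E\{p_1\,tV/(t+V)\}/G(t)\to E(V),\qquad t\to\infty.
$$
If this limit is finite for two compatible mechanisms, Lemma 1 gives $\tilde R(t^m)=R(t)$ with $m>0$. Comparing rates of decay gives $m=1$, and part (a) applies. ∎

## Appendix B: Proof of Theorem 3

Take the true mechanism as the reference in (3.2). Choose a compact interval $\Sigma\subset(-\infty,0)$ containing the supports of $-V$ and $-\lambda_0V$. We have
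$$
R_0(\tau)=\tau\,\frac{E[\{(\tau+V)(\tau+\lambda_0V)\}^{-1}]}{E\{(\tau+\lambda_0V)^{-1}\}} .
$$
The denominator has no zeros outside $\Sigma$. Indeed, its imaginary part is nonzero off the real axis, and its integrand has constant sign for real $\tau\notin\Sigma$. So $d=1-R_0$ is holomorphic on the Riemann sphere minus $\Sigma$, with $d(0)=1$ and $d(\infty)=0$. The zero of $R_0$ at the origin is simple.

For complex $\lambda\neq0$ and $|p|>1$, the product $\Pi$ converges locally uniformly, and is jointly holomorphic, for $\tau$ in
$$
\Omega_p=\mathbb C\setminus\Big(\{0\}\cup\bigcup_{k\in\mathbb Z}p^k\Sigma\Big).
$$

*Step 1: a complex family of solutions.* A mechanism with $\lambda\ne1$ that reproduces $r$ is determined by $(\lambda,p)$. Suppose there are uncountably many. Then one such pair $(\lambda_1,p_1)$ is a limit of others.

On a small complex neighborhood of this pair, we have $\lambda\ne0,1$, $|p|>1$, $[1,2]\subset\Omega_p$ and $\Pi(1;\lambda,p)\ne0$. With $\mu=\log\lambda/\log p$, the equations
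$$
\tau^\mu\,\Pi(\tau;\lambda,p)=\Pi(1;\lambda,p),\qquad \tau\in[1,2], \tag{B.1}
$$
are holomorphic in $(\lambda,p)$. By (3.2), their solution $(\lambda_1,p_1)$ is not isolated.

The common zero set of a family of holomorphic functions is an analytic set, and each nonisolated point of an analytic set lies on a nonconstant holomorphic disc within the set [see Chirka (1989)]. So (B.1) holds on such a disc through $(\lambda_1,p_1)$.

*Step 2: $p$ is not constant on the disc.* Otherwise $p=p_1$ and $\lambda$ ranges over an open set. Choose $\tau\in[1,2]$ such that $c=\log\tau/\log p_1$ is not an integer. Then (B.1) reads
$$
\lambda^c=\Pi(1;\lambda,p_1)/\Pi(\tau;\lambda,p_1).
$$
The right side is meromorphic in $\lambda$ on $\mathbb C\setminus\{0\}$. The left side has no single-valued continuation there, a contradiction.

*Step 3: $d$ is rational.* By Step 2, $p$ ranges over an open set. Choose a point of the disc with $\arg p/\pi$ irrational. The segments $p^k\Sigma$ are then pairwise disjoint and accumulate only at zero and infinity, so $\Omega_p$ is connected. By (B.1), $\tau\,\partial_\tau\Pi+\mu\Pi=0$ on $[1,2]$, and hence throughout $\Omega_p$.

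Take a thin convex neighborhood $O$ of $\Sigma$ that avoids zero and the other segments. On the connected set $O\setminus\Sigma$, $\Pi$ is a constant multiple of a branch of $\tau^{-\mu}$ holomorphic on $O$. The product of all factors of $\Pi$ other than $A(\tau)$ is holomorphic on $O$. It is not identically zero, because $\Pi$ is not. Hence $A$, and with it $d$, extends meromorphically across $\Sigma$. A meromorphic function on the sphere is rational.

*Step 4: $d$ has degree one.* At every point of the disc, $\Pi$ is now meromorphic in $\tau$ on $\mathbb C\setminus\{0\}$. By (B.1), $\mu$ is a nonzero integer, and so is constant on the disc. Also, $\Pi$ has no zeros or poles in $\mathbb C\setminus\{0\}$.

Write $d=N/D$ in lowest terms, with $D(\tau)=\prod_{i=1}^e(\tau-a_i)$. Then $\deg N<e$, $N(0)=D(0)\ne0$, and $A=\{D+(\lambda-1)N\}/D$. The order of $\Pi$ at $\tau$ is the sum of the orders of $A$ over the orbit $p^{\mathbb Z}\tau$. So each orbit contains equally many roots of the numerator and the denominator of $A$.

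Put $m=|\mu|$ and $q=p^{\operatorname{sign}\mu}$, so that $\lambda=q^m$. We obtain
$$
D(\tau)-N(\tau)+q^mN(\tau)=\prod_{i=1}^e(\tau-a_iq^{n_i}) \tag{B.2}
$$
for some integers $n_i$. One vector $(n_i)$ serves for uncountably many $q$. For that vector, (B.2) is an identity of Laurent polynomials in $q$.

As $q\to0$, the left side tends to a monic polynomial of degree $e$, so its roots stay bounded. Thus all $n_i\ge0$. If some $n_i=0$, then $a_i$ is a root for every $q$, so $N(a_i)=0$, contrary to lowest terms. Hence all $n_i\ge1$, and setting $q=0$ gives $D-N=\tau^e$.

Therefore $R_0=\tau^e/D$. Its zero at the origin is simple, so $e=1$. Now $r$ is logistic with $\phi=\beta_0$, and Theorem 2 makes $U$ degenerate. This contradiction proves countability.

*Step 5: the response rate.* List the mechanisms with $\lambda\ne1$ that reproduce $r$, omitting the true one. Let the $j$th have slope $m_j\beta_0$ and propensity $G_j$, and set
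$$
g_j(\log\tau)=G_0(\tau)/G_j(\tau^{m_j})-1.
$$
Since $\rho\,dQ=G_0\,dP$, this mechanism satisfies (2.2) exactly when $\int g_j\,dP=0$.

As $\tau\to0$, $G_0(\tau)$ has exact order $\tau$. By the derivation of (3.2), $G_j(\tau^{m_j})$ has exact order $\tau^{m_j}$. So $g_j\equiv0$ would force $m_j=1$, and Theorem 1(a) would make the $j$th mechanism the true one. Hence no $g_j$ vanishes identically.

Finally, if $\lambda=1$, then (2.4) gives $-\log G(\tau^m)=m\int_\tau^\infty d(s)s^{-1}\,ds$. This is strictly increasing in $m$, so at most one $m$ satisfies (2.2). ∎

## Appendix C: Proof of Corollary 1

The following lemma uses a sign-change argument of the kind developed by Karlin (1968).

**Lemma 2.** *Let $W$ and $\tilde W$ be the weights of distinct admissible pairs $(m,q)$ and $(\tilde m,\tilde q)$, with $m\le\tilde m$ and $E_QW\le E_Q\tilde W$. If $\eta(w)$ is bounded, nonincreasing and not almost surely constant, then*
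$$
E_Q(\eta\tilde W)/E_Q\tilde W<E_Q(\eta W)/E_QW .
$$

*Proof.* Let $\Delta=\log(\tilde W/W)$. We claim that $\Delta$ first strictly decreases and then strictly increases on $(0,\infty)$, where either part may be empty. If $m=\tilde m$, then $q<\tilde q$ and $\Delta$ is strictly increasing. So let $m<\tilde m$.

Let $c(s)$ be the number of $k\in\{1,\dots,m\}$ with $q^k>s$. When $q=1$, let $c(s)=m\,1(s<1)$. Define $\tilde c$ likewise, and put $\xi=\tilde c-c$. Since $a/(1+aw)=\int_0^a(1+sw)^{-2}ds$,
$$
\Delta'(w)=\int_0^\infty\frac{\xi(s)}{(1+sw)^2}\,ds .
$$
We show that, for some $s_0>0$, $\xi\ge0$ below $s_0$ and $\xi\le0$ above it.

If $\tilde q=1$, take $s_0=1$. If $q=1<\tilde q$, then $\xi$ is nonnegative with bounded support. If $q=1>\tilde q$, then $\xi$ is nonincreasing on $(0,1)$ and zero afterward.

In the remaining cases, $m$ and $\tilde m$ are integers. Arrange the powers of $q$ and of $\tilde q$ in decreasing order as $a_i$ and $\tilde a_i$, with $a_i=0$ for $i>m$. Then $\log(\tilde a_i/a_i)$ is affine in $i\le m$. Moreover, $\tilde a_1>a_1$ implies $\tilde a_m>a_m$. This is immediate unless both $q$ and $\tilde q$ exceed one. In that case,
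$$
\tilde a_m=\tilde q^{\,\tilde m-m+1}\ge\tilde q^{\,\tilde m/m}>q=a_m .
$$
So there is a $k\ge0$ with $\tilde a_i\le a_i$ for $i\le k$ and $\tilde a_i>a_i$ for $k<i\le\tilde m$. Then $s_0=\tilde a_{\max(k,1)}$ has the required property.

The ratio $(1+s_0w)/(1+sw)$ increases in $w$ for $s<s_0$ and decreases for $s>s_0$. Also $\xi=\tilde m-m>0$ near zero. Hence $(1+s_0w)^2\Delta'(w)$ is strictly increasing, which proves the claim.

Let $\gamma=\log(E_Q\tilde W/E_QW)$, so that $\gamma\ge0=\Delta(0)$. Both normalized weights have mean one, so $\Delta(w_0)=\gamma$ for some $w_0>0$. By the claim, $\tilde W/E_Q\tilde W-W/E_QW$ is negative on $(0,w_0)$ and positive on $(w_0,\infty)$. Multiplying by $\eta(w)-\eta(w_0)$ and integrating proves the lemma. ∎

Lemma 2 with $\eta(w)=E_Q(y\mid w)$ shows that $\theta(m)$ is strictly decreasing on $\mathbb M$. Every admissible weight is strictly increasing in $w$, so its weighted mean of $y$ is below $\theta(0)$.

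For the limit, note that $E_Q(W_{\infty,q})$ increases continuously from $1$ to $\infty$ on $0<q<1$, so $q_\infty$ is well defined. Clearly $q_m>q_\infty$. For any $q\in(q_\infty,1)$, monotone convergence gives $E_Q(W_{m,q})>1/\rho$ for large $m$, and then $q_m<q$. Hence $q_m\to q_\infty$. Since $w$ is bounded, $W_{m,q_m}\to W_{\infty,q_\infty}$ uniformly, and $\theta(m)\to\theta(\infty)$. ∎

## Appendix D: Proof of Theorem 4

(a) Describe a mechanism by $\beta$, by $\zeta=\lambda/(1+\lambda)$, and by the law $\nu$ of
$$
(a_1,a_2)=\big(\operatorname{expit}(U-\log\lambda),\ \operatorname{expit}U\big)\in[0,1]^2.
$$
Then $p_k=a_kt/(1-a_k+a_kt)$, which is continuous on $[0,1]\times(0,\infty)$, and
$$
(1-\zeta)\,a_2(1-a_1)=\zeta\,a_1(1-a_2)\qquad\nu\text{-almost surely}. \tag{D.1}
$$

Every subsequence has a further subsequence along which $(P,\beta,\zeta,\nu)$ converges, weakly for the measures. The means then converge too. The limit satisfies (D.1), with $\zeta\in[0,1]$. Define $G$, $S$ and $R$ from it. By continuity, $G\,dP=\rho\,dQ$ and $S\,dP=\rho r\,dQ$. Thus $G$ and $S$ are positive, and $R=r$ on $K$.

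These functions are analytic in $t$, and $\beta_y\ne0$ because $r$ depends on $y$. The first part of the proof of Lemma 1 gives $\beta=m\phi$ and $R(t)=1/(1+bt^{-1/m})$. Since $R\ge S$, and $S$ is positive and nondecreasing, $R$ cannot vanish at infinity. So $0<m\le M$, $R(0+)=0$ and $R(\infty)=1$.

If $\zeta=1$, then (D.1) gives $R\equiv1$, which is impossible.

If $\zeta=0$, then (D.1) gives $S(t)\le\nu(a_1=1)\le G(t)$. Because $G$ is nondecreasing and $R(\infty)=1$, $G$ is constant. The limiting mean is then $\theta(0)$.

If $0<\zeta<1$, the limit has the form (2.1) with $U\in[-\infty,\infty]$. Mass at $+\infty$ would give $R(0+)=1$, so there is none. Mass at $-\infty$ does not affect $R$. By Theorem 2, $G=c/W_{m,q}$ for an admissible pair, where $c=\operatorname{pr}(U>-\infty)$. Hence
$$
E_Q(W_{m,q})=c/\rho\le E_Q(W_{M,q_M}),
$$
and the limiting mean is $E_Q(yW_{m,q})/E_Q(W_{m,q})$. It is at least $\theta(M)$ by Lemma 2, and below $\theta(0)$ because the weight is increasing.

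(b) For $0<q\le q_M$, let $c=\rho E_Q(W_{M,q})\le1$ and $dP\propto W_{M,q}\,dQ$. Take the mechanism of Theorem 2 for $(M,q)$, but replace $U$ by $-\infty$ with probability $1-c$. The observed law is exactly $\mathcal L$.

The mean of $P$ is continuous in $q$, equals $\theta(M)$ at $q_M$, and tends to $\theta(0)$ as $q\to0$. It therefore takes every value in $[\theta(M),\theta(0))$. Now keep $P$ fixed and truncate $U$ to $[-k,k]$. The mean is unchanged, and by dominated convergence the observed laws tend to $\mathcal L$ in total variation as $k\to\infty$. ∎
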